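# Minimax ROC Regression under the B-splines Dependent Dirichlet Process Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The B-splines dependent Dirichlet process model for covariate-specific ROC curves describes the marker in each group by a mixture of Gaussian additive spline regressions. We determine, up to constant factors, how accurately the curves can be estimated when this model is correct and its two mixing distributions are unknown. The spline basis is fixed, and the covariates have densities bounded away from zero and infinity on a cube. With one covariate, cubic splines and $n$ subjects per group, the minimax global mean squared error is of order $n^{-1/3}$. It is of order $n^{-1/2}$ if the curves are concave, and of order $n^{-2/3}$ if their slopes are at most a fixed $L\ge2$. One estimator attains all three rates. For any fixed number of covariates, we find the exact order as a joint function of the two sample sizes and $L\in[2,\infty]$, as well as the exact order for the conditional area under the curve in the unrestricted model. The upper bounds need no moment conditions, no smoothness of the mixing distributions, and no lower bound on the component variances.

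**Keywords:** Conditional area under the curve, concave ROC curve, dependent Dirichlet process, minimax lower bound, random coefficient regression

## 1 Introduction

The conditional receiver operating characteristic (ROC) curve describes how well a marker separates diseased from healthy subjects with the same covariate value $x$. If $F_0$ and $F_1$ are the conditional distribution functions in the healthy and diseased groups, it is
$$\mathrm{ROC}(u\mid x)=1-F_1\{F_0^{-1}(1-u\mid x)\mid x\},\qquad 0<u<1 .$$
Its integral over $u$ is the conditional area under the curve, $\mathrm{AUC}(x)$.

Inácio de Carvalho, Jara, Hanson and de Carvalho (2013) model $F_0$ and $F_1$ by dependent Dirichlet process (DDP) mixtures. Building on Barrientos et al. (2012), they prove a support theorem for a version with Gaussian process atoms. The model they fit is a linear DDP (De Iorio et al. 2004) with a fixed B-spline basis. They deliberately avoid smoothness assumptions on the true densities, and assess this model by its global mean squared error in simulations. Its prior supports every mixing distribution. This leaves a natural question: how small can that error be made, by any method, over everything the prior supports?

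Existing theory does not answer this. Kernel estimators of conditional ROC curves have been analyzed under smooth location–scale models (González-Manteiga et al. 2011). In random coefficient regression, Beran and Millar (1994) give a consistent minimum distance estimator of the coefficient distribution, and Holzmann and Meister (2020) obtain minimax rates for a smooth coefficient density. The closest result we know is that of Jiang and Guntuboyina (2021), who obtain nearly parametric Hellinger rates for mixtures of linear regressions. They assume a known variance and compactly supported coefficients, and their bound deteriorates as the ratio of coefficient size to standard deviation grows. The DDP model leaves this ratio unrestricted. An ROC curve is also sensitive to arbitrarily fine scales of the marker, so even the existence of a uniformly consistent estimator is unclear.

We show that such an estimator exists and find the optimal rates. With $p$ covariates they involve the exponent $(p+1)/(2p+1)$. This exponent is not new: it governs ordinary regression over convex hulls of half-space indicators, by the entropy bounds of Ball and Pajor (1990), Makovoz (1996) and Siegel and Xu (2024), combined with Yang and Barron (1999). Our contribution is the solution of the two-sample ROC problem, which has three additional difficulties. Each distribution function must be estimated where the *other* group has its mass. The observed marker is much more informative than a binary response. Finally, the steepness and the concavity of the curves change the rate.

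Section 2 states the results and defines the estimator. Section 3 constructs the least favorable distributions, and Section 4 concludes. The upper bounds are proved in Appendix A, and the main information bound in Appendix B.

## 2 The model and its minimax risk

### 2.1 The B-splines DDP mixture model

Let $V$ be the space of additive splines of degree $d\ge1$ on $[0,1]^p$, with finitely many fixed knots and an intercept. Let $z(x)\in\mathbb R^q$ be a basis of $V$. A probability measure $G$ on $\mathbb R^q\times(0,\infty)$ defines
$$F_G(y\mid x)=\int\Phi\Big(\frac{y-z(x)'\beta}{\sigma}\Big)\,dG(\beta,\sigma^2).$$
In group $h\in\{0,1\}$ we observe $n_h$ independent pairs $(x_{hi},y_{hi})$, and the two samples are independent. The covariates have a density with values in $[\lambda,1/\lambda]$, which may differ between groups. The marker has conditional distribution $F_{G_h}$.

The Dirichlet process priors of Inácio de Carvalho et al. (2013) have base measures with full support, so every pair $(G_0,G_1)$ lies in their weak support. The analyses in that paper use one covariate and a cubic basis.

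Throughout, $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure on the cube. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the basis and $\lambda$. Sample sizes exceed a constant of the same kind.

### 2.2 The results

For a class $\mathcal P$ of pairs $(G_0,G_1)$, define the minimax global mean squared error
$$\mathcal R(\mathcal P)=\inf_{\widehat{\mathrm{ROC}}}\ \sup_{\mathcal P}\ E\int_{[0,1]^p}\int_0^1\{\widehat{\mathrm{ROC}}(u\mid x)-\mathrm{ROC}(u\mid x)\}^2\,du\,dx .$$
The infimum is over all estimators, including posterior means under data-driven priors. Let $\mathcal P_L$ contain the pairs for which $\mathrm{ROC}(\cdot\mid x)$ has slope at most $L$ for every $x$. Thus $\mathcal P_\infty$ is the whole model. Put
$$\rho(n)=\begin{cases}n^{-(p+1)/(2p+1)},&p=1\text{ or }d=1\quad\text{(case I)},\\[2pt] n^{-(p+1)/(2p+1)}(\log n)^{p/(2p+1)},&p\ge2\text{ and }d\ge2\quad\text{(case II)}.\end{cases}$$

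**Theorem 1.** *In the model of Section 2.1, uniformly over $L\in[2,\infty]$ and sufficiently large $n_0,n_1$,*
$$\mathcal R(\mathcal P_L)\asymp\rho(n_1)+\min\{L\rho(n_0),\ \rho(n_0)^{1/2}\},$$
$$\inf_{\widehat{\mathrm{AUC}}}\sup_{\mathcal P_\infty}E\|\widehat{\mathrm{AUC}}-\mathrm{AUC}\|^2\asymp\rho(n_0)+\rho(n_1).$$
*The estimator of Section 2.3, which depends on neither $L$ nor $\lambda$, attains both rates. In case I, the lower bounds persist when the mixing distributions are restricted to $|\beta|\le C$ and $\sigma\ge\max(n_0,n_1)^{-3}$.*

ROC curves are often assumed to be concave. Let $\mathcal P_{\rm con}$ contain the pairs for which this holds at every $x$.

**Theorem 2.** *In the same model, suppose that $p=1$, $d\ge2$ and $n_0=n_1=n$. Then $\mathcal R(\mathcal P_{\rm con})\asymp n^{-1/2}$, and the same estimator attains this rate.*

For one covariate, cubic splines and equal sample sizes, the theorems give the following orders.

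| Assumption on the ROC curves | Minimax global mean squared error |
|---|---|
| None | $n^{-1/3}$ |
| Concave | $n^{-1/2}$ |
| Slope at most a fixed $L\ge2$ | $n^{-2/3}$ |

Theorem 1 also shows that the two groups play different roles. In case I, over the whole model, $n_1=\lceil\sqrt{n_0}\,\rceil$ diseased subjects already give the same order of risk as any larger number. The exponent for the AUC exceeds $1/2$ in every dimension, and no exponent depends on the number of knots.

### 2.3 The estimator

Consider one group and drop its index. Since $V$ contains the constants, $z'\beta+\sigma N$, with $N$ standard normal, is a random element of $V$. Write $\mu_G$ for its law. For $m\in V$, define
$$F_G^m(x)=F_G\{m(x)\mid x\}=\int 1\{m(x)-v(x)\ge0\}\,d\mu_G(v).$$
Then $F_G^m$ belongs to the class $\mathcal H$ of mixtures of indicators of the sets $\{x:v(x)\ge0\}$, $v\in V$. It is also the regression function of the observable response $1\{y\le m(x)\}$. We measure errors by
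$$D(G,G')=\sup_{m\in V}\|F_G^m-F_{G'}^m\|.$$
This distance suits ROC analysis because, for every third mixing distribution $G''$,
$$\iint(F_G-F_{G'})^2(y\mid x)\,F_{G''}(dy\mid x)\,dx=\int\|F_G^m-F_{G'}^m\|^2\,d\mu_{G''}(m)\le D(G,G')^2.\tag{1}$$

Define the Brier score and its largest regret by
$$\mathrm{BS}_m(h)=\frac1n\sum_{i=1}^n\big[1\{y_i\le m(x_i)\}-h(x_i)\big]^2,\qquad \mathrm{Reg}(G)=\sup_{m\in V,\,h\in\mathcal H}\{\mathrm{BS}_m(F_G^m)-\mathrm{BS}_m(h)\}.$$
For $p\ge2$, let $\widehat G$ minimize $\mathrm{Reg}$ to within $1/n$.

For $p=1$ we add a criterion that controls the upper tail. Divide $[0,1]$ into $\lceil\sqrt n\,\rceil$ equal cells. Let $\widehat S^m(x)$ be the proportion of observations in the cell of $x$ with $y_i>m(x_i)$, or zero if the cell is empty. Put
$$\mathrm{Hel}(G)=\sup_{m\in V}\big\|(\widehat S^m)^{1/2}-(1-F_G^m)^{1/2}\big\|^2,$$
and let $\widehat G$ minimize $n^{2/3}\mathrm{Reg}+n^{1/2}\mathrm{Hel}$ to within $1$.

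Both criteria are continuous under weak convergence of $G$, by Pólya's theorem. Hence $\widehat G$ can be chosen measurably among finite mixtures with rational parameters. The ROC and AUC estimators are those induced by $(\widehat G_0,\widehat G_1)$. The construction is a minimum distance method in the tradition of Yatracos (1985) and Beran and Millar (1994).

**Proposition 1.** *For every true $G$, $E\,D(\widehat G,G)^2\le C\rho(n)$. If $p=1$, then also*
$$E\sup_{m\in V}\big\|(1-F^m_{\widehat G})^{1/2}-(1-F^m_G)^{1/2}\big\|^2\le Cn^{-1/2}.$$

Appendix A proves this proposition and deduces all the upper bounds.

## 3 The least favorable scenarios

### 3.1 The perturbation

We encode many bits in the sign of the marker, and multiply by a random scale so that its magnitude reveals little more. The signal is a sum of thin ridges, as in Makovoz (1996) and Siegel and Xu (2024).

Let $\psi$ be the $p$th derivative of a nonzero smooth function supported in $(0,1)$, scaled so that $|\psi'|\le1$. Given $n$, set
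$$\begin{array}{llll}\text{case I:}&K=\lceil(Mn)^{1/(2p+1)}\rceil,&s=K^p,&\Lambda=n;\\ \text{case II:}&K=\lceil(Mn\log n)^{1/(2p+1)}\rceil,&s=\lfloor c_0K^p/\log K\rfloor,&\Lambda=ne^K.\end{array}$$
The small constant $c_0$ and the large constant $M$ are chosen in Appendix B, in that order.

Write $x=(x_1,x')$. For $\theta=(a,b,\nu)$, let
$$v_\theta(x)=x_1-a-b\cdot x'-\nu x_2^2,\qquad g_\theta=\psi(Kv_\theta).$$
The parameters are independent, with $a$ uniform on $[1/4,1/2]$ and $b$ uniform on $[0,1/(8p)]^{p-1}$. The term in $\nu$ is absent in case I, and $\nu$ is uniform on $[0,1/8]$ in case II. Thus $v_\theta\in V$.

Draw independent copies $\theta_1,\dots,\theta_s$ and independent fair signs $\varepsilon_1,\dots,\varepsilon_s$. These are the unknown parameters, and the signal is
$$f=\frac1s\sum_{j=1}^s\varepsilon_jg_{\theta_j}.$$

Given the parameters, generate $v\in V$ as follows. Choose $j$ uniformly, choose $\omega$ uniformly in $[0,1]$, and choose a sign $\zeta$ with $P(\zeta=1)=\{1+\varepsilon_j\psi'(\omega)\}/2$. Set $v=\zeta(v_{\theta_j}-\omega/K)$, so that $|v|\le1$ on the cube. Integration over $\omega$ gives, for $t\ge0$,
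$$P\{\pm v(x)>t\}=\Gamma(x,t)\pm\Delta(x,t),\tag{2}$$
where $\Gamma(x,t)=\frac12P\{|v(x)|>t\}$ does not depend on the signs $\varepsilon_j$, and
$$\Delta(x,t)=\frac1{2s}\sum_j\varepsilon_j\big[\psi\{K(v_{\theta_j}(x)-t)\}+\psi\{K(v_{\theta_j}(x)+t)\}\big].$$
In particular, $P\{v(x)>0\}=1/2+f(x)$.

Put $\ell=\log\Lambda$, and let $S$ be independent of $v$, with $\log S$ uniform on $[0,\ell]$. The density $k(\cdot\mid x)$ of $Sv(x)$ vanishes outside $[-\Lambda,\Lambda]$. For $y>0$,
$$k(\pm y\mid x)=\frac{P\{y/\Lambda<\pm v(x)\le y\}}{\ell y}\le\frac{\min(1/y,\,2K)}{\ell}.\tag{3}$$
Define the reference density
$$r(y)=\frac{1\{|y|\le\Lambda\}}{2\log(1+\Lambda^2)\,(|y|+1/\Lambda)}.$$
For large $n$, (3) implies $k\le10r$. With $\eta=1/20$, let $T$ have conditional density $\tau=(1-\eta)r+\eta k$. Then
$$r/2\le\tau\le3r/2\le\Lambda,\qquad P(T>0\mid x)=1/2+\eta f(x).$$

**Proposition 2.** *For suitable $c_0$ and $M$, every possibly randomized estimator $\widehat f$ based on $n$ independent copies of $(x,T)$ satisfies $E\|\widehat f-f\|_1\ge c\rho(n)^{1/2}$. The expectation includes the random parameters.*

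The proof is in Appendix B.

### 3.2 The lower bounds in Theorem 1

Let $\sigma=\Lambda^{-2}$, and write $N_\sigma$ for the $N(0,\sigma^2)$ distribution. The conditional law $F$ of $T+\sigma N$ belongs to the model, with $r$ represented by a random intercept. Since $\tau\le\Lambda$,
$$|1-F(y\mid x)-1/2-\eta f(x)|\le\Lambda(|y|+\sigma).\tag{4}$$
In both scenarios below, the data can be simulated from $n$ copies of $(x,T)$, so Proposition 2 applies.

*Scenario I: an unknown healthy distribution.* Take $n=n_0$ and
$$F_0=(1-1/L)F+N_\sigma/L,\qquad F_1=N_\sigma,$$
where $1/\infty=0$. The density ratio is at most $L$, so this pair belongs to $\mathcal P_L$.

The ROC curve is the distribution function of $U=1-F_0(Y\mid x)$, where $Y\sim F_1$. Put $U'=1-\Phi(Y/\sigma)$, which is uniform, and $A(x)=(1-1/L)\{1/2+\eta f(x)\}$. By (4),
$$E|U-A(x)-U'/L|\le C/n.\tag{5}$$
Let $R_A$ be the distribution function of $A+U'/L$. By (5), the $L^1$ distance between $\mathrm{ROC}(\cdot\mid x)$ and $R_{A(x)}$ is at most $C/n$. So is their squared $L^2$ distance.

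Suppose $A,A'\in[0,1-1/L]$ and $|A-A'|=t>0$. Then $|R_A-R_{A'}|$ has integral $t$ and is supported on an interval of length $t+1/L$. By Cauchy–Schwarz,
$$\int_0^1(R_A-R_{A'})^2\,du\ge\chi(t):=\frac{t^2}{t+1/L}.$$
The function $\chi$ is increasing and convex, with $\chi(0)=0$.

Given any ROC estimator, let $R_{\widehat A(x)}$ be a closest member of this family to $\widehat{\mathrm{ROC}}(\cdot\mid x)$ in $L^2$. The triangle inequality, Jensen's inequality and Proposition 2 give
$$E\iint(\widehat{\mathrm{ROC}}-R_{A(x)})^2\ge\tfrac14\chi\big(E\|\widehat A-A\|_1\big)\ge c\min\{L\rho(n),\rho(n)^{1/2}\}.$$
The approximation error $C/n$ is negligible compared with $\rho(n)$. This proves the term involving $n_0$.

For $L=\infty$, (5) also gives $\mathrm{AUC}=1/2-\eta f+O(1/n)$. The AUC risk is therefore at least $c\rho(n_0)$. Exchanging the groups replaces $\mathrm{AUC}$ by $1-\mathrm{AUC}$ and gives $c\rho(n_1)$.

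*Scenario II: an unknown diseased distribution.* Take $n=n_1$ and
$$F_0=\tfrac34(r*N_\sigma)+\tfrac14N_\sigma,\qquad F_1=F.$$
Since $\tau\le3r/2$, this pair belongs to $\mathcal P_2$. The law $F_0$ is symmetric and $F_0(\sigma)>9/16$. Hence $|F_0^{-1}(1-u)|\le\sigma$ for $u\in[7/16,9/16]$. On that interval, (4) gives
$$\mathrm{ROC}(u\mid x)=1/2+\eta f(x)+O(1/n).$$
Averaging an ROC estimator over the interval yields an estimator of $f$. By Proposition 2, its ROC risk is at least $c\rho(n_1)$.

The larger of two lower bounds is at least half their sum, which proves the lower bounds in Theorem 1. In case I, dividing both markers by $\Lambda=n$ preserves the ROC curves and gives $|\beta|\le C$ and $\sigma=n^{-3}$. ∎

### 3.3 The lower bound in Theorem 2

Let $K=\lceil(2n/\lambda)^{1/2}\rceil$, and divide $[0,1]$ into equal cells $I_j$ with midpoints $t_j$. The quadratic
$$v_j(x)=(2K)^{-2}-(x-t_j)^2$$
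belongs to $V$, is bounded by one in absolute value, and is positive exactly on the interior of $I_j$.

For $w\in\{1/(2K),1/K\}^K$, let $v=v_j$ with probability $w_j$, and let $v=-1$ otherwise. Independently, let $S\in(0,1)$ have distribution function $t^\alpha$, where $\alpha>0$. Define the markers by
$$y_0=Sv(x)+\sigma N,\qquad y_1=S+\sigma N.$$

*These ROC curves are concave.* For $t\le0$, the support of $St$ lies to the left of that of $S$. For $0<t\le1$, the law of $St$ is the law of $S$ conditioned on $S\le t$. In either case, the monotone likelihood ratio of the Gaussian kernel makes the density ratio of $St+\sigma N$ to $S+\sigma N$ nonincreasing. Averaging over $t=v(x)$ preserves this property, which is equivalent to concavity.

*Limit of the curves.* Let $x$ be interior to $I_j$. As $\sigma\to0$, the variable $1-F_0(y_1\mid x)$ converges in distribution to
$$w_j\{1-S^\alpha v_j(x)^{-\alpha}\}_+.$$
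Since $S^\alpha$ is uniform, letting $\alpha\to0$ next gives the limiting curve $R_w(u\mid x)=\min(1,u/w_j)$. Convergence holds in $L^2([0,1]^2)$ by dominated convergence. Changing one weight $w_j$ changes $R_w$ only on $I_j$, by squared distance $1/(12K^2)$.

*Limit of the data.* For $0<|t|\le1$, the laws of $S|t|$ and $S$ are at total variation distance $1-|t|^\alpha$. Thus, as $\alpha\to0$, the distance between the laws of $(x,Sv(x))$ under two weight vectors tends to that between the laws of $(x,\operatorname{sign}v(x))$. For vectors differing in one coordinate, the latter is at most $1/(2\lambda K^2)\le1/(4n)$.

Adding noise cannot increase total variation. For small $\alpha$, the full samples under neighboring weight vectors are therefore at distance at most $1/2$. Assouad's argument (Tsybakov 2009, Chapter 2) now gives, for any estimator,
$$\max_wE_w\iint(\widehat{\mathrm{ROC}}-R_w)^2\ge K\cdot\frac14\cdot\frac1{12K^2}\cdot\frac12=\frac1{96K}.$$
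There are finitely many $w$. We may therefore take $\alpha$, and then $\sigma$, so small that replacing $R_w$ by the actual curves loses at most half of this bound. Hence $\mathcal R(\mathcal P_{\rm con})\ge cn^{-1/2}$. ∎

## 4 Concluding remarks

The B-splines DDP model admits uniformly consistent ROC estimation with no conditions on its mixing distributions, and Theorems 1 and 2 give the exact limits of such guarantees. No choice of prior can improve these worst-case rates. This is compatible with much faster convergence at particular distributions, such as the homoscedastic linear scenario simulated by Inácio de Carvalho et al. (2013).

The results concern a correctly specified model with a fixed basis and continuous covariates. The lower bounds in case II and in Theorem 2 use mixtures spanning very wide ranges of scales. Our estimator establishes attainability, and we make no claim about its computational cost. We have not determined whether the DDP posterior attains these rates, or the rate under concavity when $p\ge2$.

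## Appendix A: Proof of the upper bounds

### A.1 From Proposition 1 to the ROC curve

Fix $x$ and suppress it. Write $R$ and $\widehat R$ for the true and fitted curves, and put $\widetilde R(u)=1-F_1\{\widehat F_0^{-1}(1-u)\}$. Then
$$\int_0^1(\widehat R-\widetilde R)^2\,du=\int(\widehat F_1-F_1)^2\,d\widehat F_0.\tag{6}$$

Let $Y\sim F_1$, $U=1-F_0(Y)$ and $\widetilde U=1-\widehat F_0(Y)$. The variable $R(U)=\widetilde R(\widetilde U)=1-F_1(Y)$ is uniform. It lies between $R(u)$ and $\widetilde R(u)$ exactly when $u$ lies between $U$ and $\widetilde U$. Fubini's theorem therefore gives
$$\int_0^1(\widetilde R-R)^2\,du=2E\int_{U\wedge\widetilde U}^{U\vee\widetilde U}|R(u)-R(U)|\,du.\tag{7}$$
The right side is always at most $2E|U-\widetilde U|$. If $R$ has slope at most $L$, it is at most $L\,E(U-\widetilde U)^2$.

If $R$ is concave, then $R(u)/u$ is nonincreasing, so $|R(\widetilde U)-R(U)|\le|U-\widetilde U|/(U\vee\widetilde U)$. In this case (7) is at most $8E(U^{1/2}-\widetilde U^{1/2})^2$.

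Put $D_h=D(\widehat G_h,G_h)$. Integrating over $x$ and using (1) yields, on $\mathcal P_L$,
$$\iint(\widehat R-R)^2\le2D_1^2+2\min(2D_0,\,LD_0^2).$$
On $\mathcal P_{\rm con}$, the same argument gives
$$\iint(\widehat R-R)^2\le2D_1^2+16\sup_m\big\|(1-F^m_{\widehat G_0})^{1/2}-(1-F^m_{G_0})^{1/2}\big\|^2.$$
Finally, integration by parts gives
$$\widehat{\mathrm{AUC}}-\mathrm{AUC}=\int(\widehat F_0-F_0)\,dF_1-\int(\widehat F_1-F_1)\,d\widehat F_0,$$
so $\|\widehat{\mathrm{AUC}}-\mathrm{AUC}\|^2\le2D_0^2+2D_1^2$. Proposition 1 now implies every upper bound in Theorems 1 and 2.

### A.2 The basic inequality

Let $P_n$ and $P$ be the empirical and true laws of $(x,y)$ in one group. Let $\mathcal I$ consist of the indicators $1\{v(x)\ge0\}$ and $1\{y\le m(x)\}$, for $v,m\in V$. This is a VC class because $V$ has finite dimension. Define the offset supremum (compare Liang et al. 2015)
$$Z=\sup_{g\in\mathcal H-\mathcal H,\ \phi\in\mathcal I}\Big\{4|(P_n-P)(g\phi)|-\frac\lambda2\|g\|^2\Big\}\ge0.$$
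For $h\in\mathcal H$, put $g=h-F_G^m$. Then
$$\mathrm{BS}_m(h)-\mathrm{BS}_m(F_G^m)=P_n\big[g\,(h+F_G^m-2\cdot1\{y\le m(x)\})\big].$$
The expectation of this expression is $Pg^2\ge\lambda\|g\|^2$. Both $h$ and $F_G^m$ are mixtures of members of $\mathcal I$, so the expression is at least $\lambda\|g\|^2/2-Z$. Consequently,
$$\mathrm{Reg}(G)\le Z,\qquad\frac\lambda2D(\widehat G,G)^2\le\mathrm{Reg}(\widehat G)+Z.\tag{8}$$

We show below that $EZ\le C\rho(n)$ and, for $p=1$, that $E\,\mathrm{Hel}(G)\le Cn^{-1/2}$. Both criteria are nonnegative, so the definition of $\widehat G$ then gives the same orders for $E\,\mathrm{Reg}(\widehat G)$ and $E\,\mathrm{Hel}(\widehat G)$, respectively. Proposition 1 follows from (8) and the triangle inequality.

### A.3 The bound on $Z$

We use three standard inequalities for a class $\mathcal F$ bounded by one, with $\sup_{\mathcal F}Pg^2\le t^2\le1$. Write $Z_{\mathcal F}=\sup_{\mathcal F}|(P_n-P)g|$. Let $N(\epsilon,\mathcal F)$ be the largest $L^2(Q)$ covering number over finitely supported probability measures $Q$, and put $J(t)=\int_0^t\{1+\log N(\epsilon,\mathcal F)\}^{1/2}d\epsilon$.

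* **(E1)** $EZ_{\mathcal F}\le C\{J(t)/\sqrt n+J(t)^2/(t^2n)\}$ (van der Vaart and Wellner 2011, Theorem 2.1).
* **(E2)** $\operatorname{Var}Z_{\mathcal F}\le C(t^2+EZ_{\mathcal F})/n$ (Boucheron et al. 2013, Chapter 11).
* **(E3)** If $\mathcal F$ consists of the indicators of a VC class of subsets of a set $B$, then $EZ_{\mathcal F}^2\le CP(B)/n$ (van der Vaart and Wellner 1996, Theorem 2.14.1).

There is a constant $\kappa$ such that every set $A=\{v\ge0\}$, $v\in V$, meets each axis-parallel line in at most $\kappa$ intervals.

*Case II.* Partition the cube into $K^p$ equal cubes $B$, and let $\pi$ be Lebesgue averaging on these cubes. Along any axis-parallel line, $1_A$ is nonconstant on at most $2\kappa$ of the $K$ segments. The Efron–Stein inequality within each cube gives
$$\|1_A-\pi1_A\|^2\le p\kappa/(2K).$$
Define
$$Z_1^2=K^p\sum_B\sup_{\phi\in\mathcal I}\{(P_n-P)(1_B\phi)\}^2,\qquad Z_2=\sup_{A,\phi}|(P_n-P)\{\phi(1_A-\pi1_A)\}|.$$
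Write $g=\pi g+(g-\pi g)$, and recall that $g$ is a difference of two mixtures of indicators. This gives $|(P_n-P)(g\phi)|\le\|g\|Z_1+2Z_2$, and hence $Z\le8Z_1^2/\lambda+8Z_2$.

By (E3), $EZ_1^2\le CK^p/n$. The class defining $Z_2$ has polynomial covering numbers, uniformly in $K$. Indeed, Jensen's inequality bounds $Q(\pi1_A-\pi1_{A'})^2$ by $\widetilde Q(A\triangle A')$, where $\widetilde Q$ spreads the $Q$-mass of each cube uniformly over that cube. Applying (E1), we obtain
$$EZ\le C\Big\{\frac{K^p}n+\Big(\frac{\log K}{nK}\Big)^{1/2}+\frac{\log K}n\Big\}.$$
The choice $K\asymp(n\log n)^{1/(2p+1)}$ gives $EZ\le C\rho(n)$.

*Case I.* We first verify that
$$\log N(\epsilon,\mathcal H)\le C\epsilon^{-2p/(p+1)}.\tag{9}$$
For $p=1$, members of $\mathcal H$ have total variation at most $2\kappa$. Thus (9) follows from the entropy bound $C/\epsilon$ for bounded monotone functions (van der Vaart and Wellner 1996, Theorem 2.7.5).

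For $d=1$ and $p\ge2$, the knots divide the cube into finitely many boxes. On each box, members of $\mathcal H$ are mixtures of half-space indicators. Half-spaces cut out $O(j^p)$ subsets of $j$ points, so Haussler's packing lemma (Matoušek 1999, Lemma 5.14) bounds their covering numbers by $C\epsilon^{-2p}$. A class with covering numbers $C\epsilon^{-w}$ has a convex hull with entropy at most $C\epsilon^{-2w/(w+2)}$ (van der Vaart and Wellner 1996, Theorem 2.6.9). This proves (9).

The products $g\phi$ satisfy (9) as well. Let $Z(t)$ be the supremum of $|(P_n-P)(g\phi)|$ over $\|g\|\le t$ and $\phi\in\mathcal I$. For $\rho(n)^{1/2}\le t\le2$, (E1) gives $EZ(t)\le Ct^{1/(p+1)}/\sqrt n$.

Put $t_j=2^jC'\rho(n)^{1/2}$. For $C'$ large enough, $EZ(t_j)\le\lambda t_j^2/64$, and (E2) gives $\operatorname{Var}Z(t_j)\le Ct_j^2/n$. Splitting into the $O(\log n)$ shells $t_{j-1}<\|g\|\le t_j$ gives
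$$Z\le4Z(t_0)+\sum_{j\ge1}\{4Z(t_j)-\lambda t_j^2/8\}_+.$$
The inequality $(a-b)_+\le a^2/(4b)$, applied after centering, bounds the expectation of each summand by $C/n$. Therefore $EZ\le C\{\rho(n)+(\log n)/n\}\le C\rho(n)$.

### A.4 The bound on $\mathrm{Hel}(G)$

Let $K=\lceil\sqrt n\,\rceil$. Except on an event of probability at most $Ke^{-\lambda n/(8K)}$, every cell contains at least $\lambda n/(2K)$ observations. The exceptional event is negligible because $\mathrm{Hel}\le1$. Condition on covariates outside it.

Let $A_j(m)$ count the observations in cell $j$ with $y_i>m(x_i)$, and let $\bar A_j(m)$ be its conditional mean. The oscillations of $F_G^m$ over the cells sum to at most $2\kappa$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,
$$\mathrm{Hel}(G)\le\frac{4\kappa}K+\frac4{\lambda n}\sup_m\sum_j\big(A_j^{1/2}-\bar A_j^{1/2}\big)^2.$$

We use the symmetrization argument for relative deviations of Vapnik and Chervonenkis (see Vapnik 1998). Let $A_j'$ be the counts from independent responses $y_i'$ at the same covariates. The function $b\mapsto(\sqrt a-\sqrt b)^2$ is convex. By Jensen's inequality, the expected supremum above is at most
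$$E\sup_m\sum_j\xi_j(m)^2,\qquad\xi_j=\frac{A_j-A_j'}{(A_j+A_j')^{1/2}},$$
with $0/0=0$.

Randomly exchange $y_i$ and $y_i'$, independently for each $i$. The denominators do not change. Given the unordered pairs, and for fixed $m$, the $\xi_j$ are independent Rademacher sums whose squared coefficients total at most one. Hence $Ee^{\xi_j^2/4}\le\sqrt2$.

As $m$ varies, at most $n^C$ indicator patterns occur on the $2n$ points. It follows that
$$E\sup_m\sum_j\xi_j^2\le4\log(n^C2^{K/2}).$$
Thus $E\,\mathrm{Hel}(G)\le C\{1/K+(K+\log n)/n\}\le Cn^{-1/2}$. ∎

## Appendix B: Proof of Proposition 2

Let $\Psi(t)=\int\psi(u)\psi(u+t)\,du$ and $\delta^2=\Psi(0)/(Ks)$. Then $\delta^2\asymp\rho(n)$ once $c_0$ and $M$ are fixed. Constants in B.1–B.3 do not depend on $M$.

In case I, reveal $W=(\theta_1,\dots,\theta_s)$ to the estimator. In case II, let $W$ be constant.

### B.1 Correlations between ridges

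Every ridge fits inside the cube in the $x_1$ direction, so $\|g_\theta\|^2=\Psi(0)/K$. If $\theta-\theta'=(A,B,\nu)$, the normalized inner product of two ridges is
$$\gamma(\theta,\theta')=\frac1{\Psi(0)}\int_{[0,1]^{p-1}}\Psi\{K(A+B\cdot x'+\nu x_2^2)\}\,dx'.$$
Apply Plancherel's identity first in $A$ and then in $B$. For each fixed $\nu$,
$$\iint\gamma^2\,dA\,dB=\frac{(2\pi)^{p-2}}{\Psi(0)^2K^p}\int|\widehat\psi(\xi)|^4|\xi|^{1-p}\,d\xi.$$
The last integral is finite because $\widehat\psi(\xi)=O(|\xi|^p)$ at zero. The pair $(A,B)$ has a bounded density, so
$$E(\gamma^2\mid\theta,\nu)\le CK^{-p}.\tag{10}$$

In case II, set $t=\frac12\log K$. A quadratic with leading coefficient $\nu$ has absolute value at most $1/K$ on a set of length at most $3(K|\nu|)^{-1/2}$. Hence $|\gamma|\le3K^{-1/4}$ when $|\nu|\ge K^{-1/2}$. The event $|\nu|<K^{-1/2}$ has conditional probability at most $16K^{-1/2}$, and always $e^{t|\gamma|}\le K^{1/2}$. Together with (10), these facts give $E(\gamma^2e^{t|\gamma|}\mid\theta)\le CK^{-p}$, and therefore
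$$E\{\cosh(t\gamma)\mid\theta\}\le1+Ct^2K^{-p}.\tag{11}$$

### B.2 Small balls have small probability

Let $\widetilde f$ be a conditionally independent copy of $f$ given $W$. Call the parameters of $f$ *good* if:

1. $\|f\|^2\ge\delta^2/2$;
2. $\|f\|_4\le C_1\delta$;
3. $P(\langle\widetilde f,f\rangle\ge\delta^2/4\mid\theta_1,\varepsilon_1,\dots,\theta_s,\varepsilon_s)\le e^{-c_2K^p}$.

We show that suitable constants make each property hold with probability at least $0.95$.

The ratio $\|f\|^2/\delta^2$ has mean one and variance at most $2E\gamma^2\to0$. This gives property 1. Since $a$ has a bounded density and $s\ge K$,
$$Ef(x)^4\le C(s^{-2}K^{-2}+s^{-3}K^{-1})\le C\delta^4.$$
Markov's inequality gives property 2.

For property 3, put $\xi(\theta)=\sum_i\varepsilon_i\gamma(\theta,\theta_i)$, so that
$$\langle\widetilde f,f\rangle/\delta^2=\frac1s\sum_j\widetilde\varepsilon_j\,\xi(\widetilde\theta_j).$$

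In case I, $\widetilde\theta_j=\theta_j$, and (10) gives $E\sum_j\xi(\theta_j)^2\le Cs$. With probability at least $0.95$, this sum is at most $20Cs$. Hoeffding's inequality for the signs $\widetilde\varepsilon_j$ then gives property 3.

In case II, (11) and a sufficiently small $c_0$ give
$$E\cosh\{t\xi(\widetilde\theta)\}\le(1+Ct^2K^{-p})^s\le e^{t/16}.$$
With probability at least $0.95$, the conditional expectation given the parameters of $f$ is at most $20e^{t/16}\le e^{t/8}$. Chernoff's inequality then bounds the probability in property 3 by $e^{-st/8}$. Since $st\asymp K^p$, the property follows.

Next, suppose that $f$ and $f'$ are good and both lie within $L^1$ distance $c_1\delta$ of a function $h$. For small $c_1$, interpolation gives
$$\|f-f'\|\le\|f-f'\|_1^{1/3}\|f-f'\|_4^{2/3}\le\delta/2.$$
Property 1 then implies $\langle f,f'\rangle\ge\delta^2/4$. Fix one such $f'$ compatible with $W$, if any exists, and apply property 3 to it. We conclude that, for every $h$,
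$$P(\text{good},\ \|f-h\|_1\le c_1\delta\mid W)\le e^{-c_2K^p}.\tag{12}$$

### B.3 The information in one observation

Put $\bar\tau=E(\tau\mid W)$, which is at least $r/2$. Bounding Kullback–Leibler divergence by chi-squared divergence gives, for every $x$,
$$E\,\mathrm{KL}(\tau,\bar\tau)\le C\int\frac{E\operatorname{Var}\{k(y\mid x)\mid W\}}{r(y)}\,dy.\tag{13}$$
By (3), the region $|y|<1/\Lambda$ contributes at most $CK^2/(\ell\Lambda^2)$. This is at most $C/(Ks)$ for large $n$, because $K^{p+3}\le n^2$.

On the remaining region, $r(y)\ge c/(\ell|y|)$. By (2) and (3), its contribution is at most
$$C\int_{1/\Lambda}^{\Lambda}\{\Omega(y)+\Omega(y/\Lambda)\}\frac{dy}{\ell y},\qquad\Omega(t)=E\Delta(x,t)^2+E\operatorname{Var}\{\Gamma(x,t)\mid W\}.$$
Independence of the signs and the bounded density of $a$ give $E\Delta(x,t)^2\le C/(Ks)$ for all $x,t$. Since $\int_{1/\Lambda}^\Lambda dy/(\ell y)=2$, these terms contribute at most $C/(Ks)$.

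The terms involving $\Gamma$ vanish in case I. In case II, $1-2\Gamma(x,t)$ is an average of $s$ independent variables in $[0,1]$, each with mean at most $Ct$. Its variance is at most $Ct/s$, and is zero for $t\ge1$. These terms contribute at most $C/(\ell s)\le C/(Ks)$, since $\ell\ge K$. Thus (13) is at most $C/(Ks)$.

### B.4 Conclusion

We finish with Fano's argument. Let $\bar P$ be the law under which the parameters keep their distribution, but the observations are drawn from $\bar\tau$ given $W$. By B.3 and the definitions of $K$ and $s$,
$$\mathrm{KL}(P,\bar P)\le\frac{Cn}{Ks}\le\frac{CK^p}{M}.$$

Consider the event $\mathcal E=\{\text{good},\ \|\widehat f-f\|_1\le c_1\delta\}$. Under $\bar P$, the estimator and the parameters are conditionally independent given $W$. Hence (12) gives $\bar P(\mathcal E)\le e^{-c_2K^p}$. The data-processing inequality yields
$$P(\mathcal E)\le\frac{\mathrm{KL}(P,\bar P)+\log2}{c_2K^p}\le\frac14$$
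for a sufficiently large constant $M$ and all large $n$.

The parameters are good with probability at least $3/4$. Therefore $P(\|\widehat f-f\|_1>c_1\delta)\ge1/2$, which proves Proposition 2. ∎
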